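# Admissible Switching Rates in Homogeneous Stabilization of Switched Linear Systems: A Logarithmic Threshold and a Single-Input Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast the number of switches may grow without destroying global finite-time or nearly fixed-time stability. Consider finitely many continuous, asymptotically stable modes with a common dilation and a common degree $\mu\neq0$. These stability properties hold uniformly under at most $N_0+\nu\ln(1+t)$ switches on $[0,t]$ if and only if $\nu|\mu|\chi<1$, where $\chi$ is a growth exponent per switch. For every switched linear MIMO plant with controllable modes and a common homogenizing dilation, explicit solutions of linear matrix inequalities make $\chi$ arbitrarily small. Single-input plants of this class, under continuous static mode-dependent homogeneous feedback, fall into three explicit cases. The admissible number of switches is unlimited, or polynomial with critical exponent $n/(n-1)$ in dimension $n$, or only logarithmic. For MIMO plants, a sufficient condition for the logarithmic limit is given.

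**Index Terms:** Switched linear systems; generalized homogeneity; finite-time and nearly fixed-time stability; dwell time.

## I. Introduction

Switching among stable systems can cause instability, and the usual remedy is to limit how often switches occur [2]. For linear modes, it suffices that their number grow linearly in time with a small slope [3]. If the modes are controllable, linear feedback can accommodate any prescribed slope [4].

Homogeneous feedback of nonzero degree $\mu$ gives finite-time convergence for $\mu<0$ and nearly fixed-time convergence for $\mu>0$ [5], [6]. Labbadi, Polyakov and Efimov [1] extended this design to switched linear MIMO plants whose modes can be homogenized with one dilation. For $\mu\ne0$, their global results require a common Lyapunov function or a dwell time that depends on the state. Under a constant minimum dwell time they obtain local stability for $\mu<0$ and convergence to a compact set for $\mu>0$.

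Several related results concern given closed loops. Sufficient conditions on the switching instants of homogeneous systems were derived in [7], [8]. Della Rossa and Tanwani showed that uniform global asymptotic stability of such systems can fail for arbitrarily large dwell times [9], and later characterized bounds that involve the number of switches [10]. A common weak Lyapunov function can restore convergence under dwell time [11], [12]. Logarithmic counting conditions appear in prescribed-time control [13], where they are tied to a time-varying gain on a finite horizon. In discrete time, fixed-time stabilizability under arbitrary switching is characterized in [14].

These works leave a design question open: *how many externally imposed switches can the best homogeneous feedback tolerate for a given plant?* The contributions are as follows. First, an exact logarithmic threshold and exact convergence exponents are found for switched systems with continuous, stable modes that share a dilation and a nonzero degree. Second, the mode-dependent matrix inequalities of [1] are shown to have solutions with jump factor arbitrarily close to one. Every logarithmic rate is therefore achievable for the homogenizable MIMO plants of [1]. Third, a class of MIMO plants is identified for which no continuous static homogeneous feedback does better. Fourth, all homogenizable single-input plants are classified. This decides when the dwell-time result of [1] can be made global for such plants.

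Section II states the problem and Section III collects preliminaries. Section IV contains the results and proofs. Examples and conclusions follow in Sections V and VI.

### Notation

- $|x|$ is the Euclidean norm, $e_1,\dots,e_n$ is the standard basis, and $\lceil y\rfloor^a=|y|^a\operatorname{sign}y$.
- $\mathbf d(s)=\mathrm e^{sG_{\mathbf d}}$ is a linear dilation with anti-Hurwitz generator $G_{\mathbf d}$.
- $\|\cdot\|_{\mathbf d}$ is a fixed homogeneous norm: it is continuous and positive definite, and $\|\mathbf d(s)x\|_{\mathbf d}=\mathrm e^s\|x\|_{\mathbf d}$. Any two such functions have a bounded ratio.
- $\Sigma$ is the finite set of modes and $\Delta$ is the set of probability vectors on it. For a family $H_\sigma$ and $\alpha\in\Delta$, $H(\alpha)=\sum_\sigma\alpha_\sigma H_\sigma$.
- $c$ and $C$ are positive constants that may change from line to line.

## II. Problem Statement

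Consider the plant
$$\dot x=A_{\sigma(t)}x+B_{\sigma(t)}u,\qquad x\in\mathbb R^n,\quad t\ge0. \tag{1}$$
The signal $\sigma$ is measured but cannot be chosen. It is piecewise constant, with a finite number $N_\sigma(t)$ of switches in $(0,t]$.

**Assumption 1.** Each pair $(A_\sigma,B_\sigma)$ is controllable. There are matrices $G_0$ and $K_{0,\sigma}$ such that $A_{0,\sigma}=A_\sigma+B_\sigma K_{0,\sigma}$ satisfies
$$A_{0,\sigma}G_0-G_0A_{0,\sigma}=A_{0,\sigma},\qquad G_0B_\sigma=0,\qquad\sigma\in\Sigma .$$

These are the homogenization equations of [1, Theorems 6 and 8], with $Y_{0,\sigma}=K_{0,\sigma}(G_0-I)$. For the plant (1), we fix $\mu>-1$, $\mu\ne0$, such that $G_{\mathbf d}=I+\mu G_0$ is anti-Hurwitz.

A *stabilizer* is a feedback $u=K_{0,\sigma}x+\tilde u_\sigma(x)$, continuous in $x$, that makes each mode globally asymptotically stable. It is *homogeneous* if $\tilde u_\sigma(\mathbf d(s)x)=\mathrm e^{(1+\mu)s}\tilde u_\sigma(x)$. The problem is to find the growth rates of $N_\sigma(t)$ under which some homogeneous stabilizer keeps its global convergence properties.

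## III. Preliminaries

### A. Stability Notions

A homogeneous stabilizer produces a system
$$\dot x=f_{\sigma(t)}(x),\qquad f_\sigma(\mathbf d(s)x)=\mathrm e^{\mu s}\mathbf d(s)f_\sigma(x),\qquad\mu\neq0. \tag{2}$$
In (2), each $f_\sigma$ is always assumed continuous and globally asymptotically stable. Solutions need not be unique, and stability refers to all of them. An *arc* is a piece of a solution on which the mode is constant.

**Definition 1.** A *budget* is a nondecreasing function $b:[0,\infty)\to[0,\infty)$. System (2) *tolerates* $b$ if, uniformly over signals with $N_\sigma\le b$, the origin is Lyapunov stable and the following holds.

- For $\mu<0$, the supremum $T_b(r)$ of the settling times from $\|x(0)\|_{\mathbf d}\le r$ is finite for every $r$.
- For $\mu>0$, the supremum $R_b(t)$ of $\|x(t)\|_{\mathbf d}$ over all initial states tends to zero as $t\to\infty$.

Signals with a minimum or average dwell time obey a linear budget.

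### B. Generalized Homogeneity

If $x(t)$ solves (2) for $\sigma(t)$, then $\mathbf d(\ln r)x(r^\mu t)$ solves it for $\sigma(r^\mu t)$; compare [1, Theorem 5]. This *scaling by $r$* multiplies homogeneous norms by $r$ and durations by $r^{-\mu}$.

**Lemma 1.** For (2) there are constants $C>1$ and $c>0$ with the following properties.

(a) On any arc, $\|x(t)\|_{\mathbf d}\le C\|x(0)\|_{\mathbf d}$. If $\mu<0$, then $x(t)=0$ for $t\ge C\|x(0)\|_{\mathbf d}^{-\mu}$. If $\mu>0$, then $\|x(t)\|_{\mathbf d}\le Ct^{-1/\mu}$.

(b) Under any switching, if $x(0)\ne0$ and $0\le t\le c\|x(0)\|_{\mathbf d}^{-\mu}$, then $\tfrac12\|x(0)\|_{\mathbf d}\le\|x(t)\|_{\mathbf d}\le2\|x(0)\|_{\mathbf d}$.

*Proof.* By the homogeneous converse Lyapunov theorem [15], [5], each mode has a positive definite function $U$, homogeneous of degree one, with $\dot U\le-cU^{1+\mu}$ off the origin. Integration gives (a). Part (b) follows by scaling, since the fields are bounded on compact sets. ∎

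### C. Block Form

**Lemma 2.** Under Assumption 1, there are mode-independent coordinates $x=(x_1,\dots,x_k)$ in which (1) reads
$$\dot x_j=H_{j,\sigma}x_{j+1}\quad(j<k),\qquad\dot x_k=v. \tag{3}$$
Each $H_{j,\sigma}$ has full row rank, $v=B_\sigma(u-K_{0,\sigma}x)$ is a free input in the last block, and $G_{\mathbf d}$ acts on $x_j$ as the scalar $1-(k-j)\mu>0$.

*Proof.* Induction gives $G_0A_{0,\sigma}^lB_\sigma=-lA_{0,\sigma}^lB_\sigma$. The images of $A_{0,\sigma}^lB_\sigma$ span $\mathbb R^n$ and lie in distinct eigenspaces of $G_0$. Hence they equal $\ker(G_0+lI)$ for every $\sigma$. Let $k$ be the number of nonzero ones, and let $x_j$ be the component with $l=k-j$. ∎

We use these coordinates from now on, and write (3) as $\dot x=A_{0,\sigma}x+Ev$.

### D. Implicit Lyapunov Functions

The following construction is standard [5], [6]. Take a norm that is $C^1$ off the origin, with unit sphere $S$ and gradient $g$, such that
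$$g(z)^\top G_{\mathbf d}z>0,\qquad z\in S. \tag{4}$$
The condition $z:=\mathbf d(-\ln V)x\in S$ defines a homogeneous norm $V(x)$, which is $C^1$ off the origin. For continuous $w_\sigma$, the feedback
$$v_\sigma(x)=V^{1+\mu}w_\sigma(z),\qquad v_\sigma(0)=0, \tag{5}$$
is continuous and homogeneous. Let a prime denote differentiation in the time $s$ defined by $ds=V^\mu dt$. Differentiating $z$ and using $g(z)^\top z'=0$ gives
$$(\ln V)'=\lambda,\qquad z'=A_{0,\sigma}z+Ew_\sigma-\lambda G_{\mathbf d}z,\qquad\lambda=\frac{g^\top(A_{0,\sigma}z+Ew_\sigma)}{g^\top G_{\mathbf d}z}. \tag{6}$$

## IV. Main Result

We begin with a fixed closed loop.

**Definition 2.** Let $\Gamma_m$ be the supremum of $\|x(t)\|_{\mathbf d}/\|x(0)\|_{\mathbf d}$ over solutions of (2) made of at most $m$ arcs. Then $1\le\Gamma_m\le C^m$ and $\Gamma_{m+l}\le\Gamma_m\Gamma_l$. The *growth exponent per switch* is
$$\chi=\lim_{m\to\infty}\frac{\ln\Gamma_m}m=\inf_m\frac{\ln\Gamma_m}m\ge0 .$$

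It does not depend on the homogeneous norm. The next lemma uses a selection argument of Pliss type [16].

**Lemma 3.** If $\chi>0$, there are points $z_0,z_1,\dots$ with $\|z_0\|_{\mathbf d}=1$ and $\|z_l\|_{\mathbf d}\ge\mathrm e^{\chi l}$, such that an arc of some duration $\tau_l\ge0$ leads from $z_{l-1}$ to $z_l$.

*Proof.* Fix $0<\chi'<\chi$. Choose $m$ consecutive arcs, possibly of zero duration, with endpoints $y_0,\dots,y_m$ such that $\|y_0\|_{\mathbf d}=1$ and $\ln\|y_m\|_{\mathbf d}\ge\chi m-1$. Let $l_0$ minimize $\ln\|y_l\|_{\mathbf d}-\chi'l$. The minimum is at most zero and the increments are at most $\ln C$, so
$$m-l_0\ge\big((\chi-\chi')m-1\big)/\ln C .$$
Start at $y_{l_0}$ and scale it to the unit sphere. This gives arbitrarily long chains with $\|z_l\|_{\mathbf d}\ge\mathrm e^{\chi'l}$.

For fixed $l$, the $l$-th arcs of these chains are uniformly bounded. They end at norm at least one, so Lemma 1(a) also bounds their durations. Let $\chi'\uparrow\chi$ while the lengths tend to infinity, and apply the Arzelà–Ascoli theorem with a diagonal extraction. ∎

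**Theorem 1.** Let $b(t)=N_0+\nu\ln(1+t)$ with $N_0\ge0$ and $\nu>0$, and put $\beta=\nu|\mu|\chi$. System (2) tolerates $b$ if and only if $\beta<1$. In that case
$$\lim_{r\to\infty}\frac{\ln T_b(r)}{\ln r}=\frac{|\mu|}{1-\beta}\quad(\mu<0),\qquad\lim_{t\to\infty}\frac{\ln R_b(t)}{\ln t}=-\frac{1-\beta}\mu\quad(\mu>0). \tag{7}$$
Moreover, if $\chi>0$, no budget with $b(t)/\ln t\to\infty$ is tolerated.

*Proof. Sufficiency.* Let $\beta<1$ and $m=\lfloor b(t)\rfloor+1$. The interval $[0,t]$ consists of at most $m$ arcs, and one of them lasts at least $t/m$. Applying Lemma 1(a) to that arc gives the following bounds.

- For $\mu<0$, $x(t)=0$ whenever $t\ge Cm(\Gamma_m\|x(0)\|_{\mathbf d})^{|\mu|}$.
- For $\mu>0$, $\|x(t)\|_{\mathbf d}\le C\Gamma_m(m/t)^{1/\mu}$.

Since $m\Gamma_m^{|\mu|}=t^{\beta+o(1)}$, these prove convergence and the upper bounds in (7). Together with $\|x(t)\|_{\mathbf d}\le\Gamma_m\|x(0)\|_{\mathbf d}$ on bounded time intervals, they give uniform stability.

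*Necessity and lower bounds.* If $\chi=0$, the lower bounds in (7) follow from Lemma 1(b). Let $\chi>0$ and take the chain of Lemma 3.

Suppose $\mu<0$, and put $t_l=\tau_1+\dots+\tau_l$. For large $l$, the norm passes from $\mathrm e^{\chi l}/4$ to $\mathrm e^{\chi l}$ by time $t_l$. By Lemma 1(b), there is $c_1>0$ such that $t_l\ge c_1\mathrm e^{|\mu|\chi l}$ whenever $t_l>0$, and $t_l\to\infty$. Scale by any $r$ with $t_*:=c_1r^{|\mu|}\ge1$. The resulting solution is unbounded and never zero, and
$$N_\sigma(t)\le\frac\nu\beta\max\{0,\ln(t/t_*)\}.$$
If $\beta\ge1$, this signal obeys the budget, so $b$ is not tolerated. If $\beta<1$, it obeys the budget up to time $t_*^{1/(1-\beta)}$. Freezing the mode at that time gives $T_b(r)\ge t_*^{1/(1-\beta)}$.

Suppose $\mu>0$. Lemma 1(a) gives $\tau_l\le C^\mu\mathrm e^{-\mu\chi l}$. By Peano's theorem in backward time, we can prepend an arc of duration $\tau_0>0$ that ends at $z_0$. Put $\vartheta=\tau_0/\sum_{l\ge0}\tau_l>0$.

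Given $t$, let $L=\lfloor\nu\ln(1+\vartheta t)\rfloor$ and scale the arcs $0,\dots,L$ to total duration $t$. The scaling factor $r$ lies between two constant multiples of $t^{-1/\mu}$. There are at most $L$ switches and none occurs before $\vartheta t$, so the budget is obeyed. For large $t$,
$$\|x(0)\|_{\mathbf d}\le Ct^{-1/\mu},\qquad\|x(t)\|_{\mathbf d}\ge r\mathrm e^{\chi L}\ge c\,t^{-(1-\beta)/\mu}.$$
This is the lower bound in (7) if $\beta<1$. It contradicts uniform stability if $\beta\ge1$.

In both constructions the first switch can be made arbitrarily late. Taking $\beta=1$ therefore proves the last assertion. ∎

Next, $\chi$ is made small by design. Consider the inequalities of [1, Theorem 8], written for (3):
$$\begin{gathered}A_{0,\sigma}X_\sigma+X_\sigma A_{0,\sigma}^\top+EY_\sigma+Y_\sigma^\top E^\top+\rho(G_{\mathbf d}X_\sigma+X_\sigma G_{\mathbf d})\preceq0,\\ G_{\mathbf d}X_\sigma+X_\sigma G_{\mathbf d}\succ0,\qquad X_\sigma\succ0,\qquad\rho>0.\end{gathered} \tag{8}$$
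In mode $\sigma$, use (5) with the norm $(x^\top X_\sigma^{-1}x)^{1/2}$, its homogeneous norm $V_\sigma$, and $w_\sigma=Y_\sigma X_\sigma^{-1}z$. Then (6) gives $\dot V_\sigma\le-\rho V_\sigma^{1+\mu}$.

**Theorem 2.** Let Assumption 1 hold. For every $\gamma>1$, the inequalities (8) have a solution with
$$V_{\sigma'}^{|\mu|}\le\gamma V_\sigma^{|\mu|}\qquad\text{for all }\sigma,\sigma'\in\Sigma. \tag{9}$$
Any such solution gives $|\mu|\chi\le\ln\gamma$, so it tolerates $N_0+\nu\ln(1+t)$ whenever $\nu\ln\gamma<1$. If there are mode-independent matrices $L_j$ with $H_{j,\sigma}L_j+L_j^\top H_{j,\sigma}^\top\succ0$ for all $j,\sigma$, then $X_\sigma$ can be chosen independent of $\sigma$, and every budget is tolerated.

*Proof.* We use a hierarchy of weights familiar from hypocoercivity [17]. Put $L_{j,\sigma}=H_{j,\sigma}^\top$, or $L_{j,\sigma}=L_j$ for the last assertion. For small $\varepsilon>0$ let $\omega_i=\varepsilon^{-i^2}$, so that
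$$\omega_i=\varepsilon\sqrt{\omega_{i-1}\omega_{i+1}}=\varepsilon^4\sqrt{\omega_{i-2}\omega_{i+2}}. \tag{10}$$
Let $X_\sigma$ be symmetric and block tridiagonal, with $(j,j)$ block $\omega_{2j}I$ and $(j+1,j)$ block $-\omega_{2j+1}L_{j,\sigma}$. Its diagonal part $\Lambda$ commutes with $G_{\mathbf d}$, and
$$\Lambda^{-1/2}X_\sigma\Lambda^{-1/2}=I+O(\varepsilon). \tag{11}$$
Hence $X_\sigma\succ0$ and $G_{\mathbf d}X_\sigma+X_\sigma G_{\mathbf d}\succ0$ for small $\varepsilon$.

Let $\psi=(\psi_1,\dots,\psi_k)$ with $\psi_k=0$. Omitting the term with $\psi_{k+1}$ and using (10), we obtain
$$\begin{aligned}\psi^\top A_{0,\sigma}X_\sigma\psi&=\sum_{j<k}\psi_j^\top H_{j,\sigma}\big(-\omega_{2j+1}L_{j,\sigma}\psi_j+\omega_{2j+2}\psi_{j+1}-\omega_{2j+3}L_{j+1,\sigma}^\top\psi_{j+2}\big)\\&\le-(c-C\varepsilon)\sum_{j<k}\omega_{2j+1}|\psi_j|^2 .\end{aligned}$$
Partition $Q=A_{0,\sigma}X_\sigma+X_\sigma A_{0,\sigma}^\top$ by separating the last block. The estimate says that $Q_{11}\prec0$. With $Y_\sigma=-[\,Q_{21},\ (Q_{22}+I)/2\,]$,
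$$Q+EY_\sigma+Y_\sigma^\top E^\top=\operatorname{diag}(Q_{11},-I)\prec0 .$$
Thus (8) holds for small $\rho$.

If $V_\sigma(x)=1$, then $|\Lambda^{-1/2}x|\le1+O(\varepsilon)$ by (11). For $s\ge0$, the map $\mathbf d(-s)$ contracts this norm by a factor $\mathrm e^{-cs}$, with $c$ independent of $\varepsilon$. Using (11) again gives $V_{\sigma'}(x)\le1+O(\varepsilon)$, and (9) follows by homogeneity.

Finally, (9) yields $\Gamma_m\le C\gamma^{m/|\mu|}$, so Theorem 1 applies. If $X_\sigma$ is common, then $\dot V\le-\rho V^{1+\mu}$ under every signal. ∎

To show that the logarithmic order can be optimal, we need the following notion. A *trap* of a closed loop is a compact set $\Omega$, containing a nonzero point, such that from each of its points and in each mode some solution stays in $\Omega$ forever.

**Lemma 4.** Suppose the closed loop of a stabilizer has no trap. Then, for some minimum dwell time $\tau>0$, it has a solution that does not tend to zero. If the stabilizer is homogeneous, this holds for every $\tau>0$, and $\chi>0$.

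*Proof.* We claim that there is an integer $m$ with the following property. From every point with $\|x\|_{\mathbf d}=1$, some solution made of at most $m$ arcs, each lasting at least $1/m$, ends with $\|x\|_{\mathbf d}>2$.

Otherwise, choose for each $m$ a point where the property fails. Let $R_l^m$ be the set reached from it by at most $l$ such arcs. For $l\le m$ this set lies in the ball of radius 2. Let $\Omega_l$ consist of all limits of points $y_i\in R_l^{m_i}$ with $m_i\to\infty$. The set $\Omega_0$ is nonempty and lies on the unit sphere.

Fix a mode and such a sequence $y_i\to y$. Solutions in that mode from $y_i$ are uniformly bounded, so a subsequence converges locally uniformly to a solution from $y$. For $t>0$ this solution lies in $\Omega_{l+1}$. A further passage to the limit shows that the closure of $\bigcup_l\Omega_l$ is a trap. This contradiction proves the claim.

Now follow the arcs given by the claim, keep the last mode until the norm returns to one, and repeat. This solution has dwell time $1/m$ and does not tend to zero. In the homogeneous case, scaling produces any other dwell time. Concatenating scaled arcs gives $\Gamma_{lm}\ge2^l$, so $\chi\ge(\ln2)/m$. ∎

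**Lemma 5.** Let $\Omega$ be a trap for a stabilizer of (3), with closed-loop fields $f_\sigma$.

(a) From each point of $\Omega$ and for each piecewise constant $\alpha(t)\in\Delta$, some solution of $\dot x=\sum_\sigma\alpha_\sigma(t)f_\sigma(x)$ stays in $\Omega$.

(b) If all $H_{j,\sigma}$ are square, no block $x_j$ vanishes identically on $\Omega$.

*Proof.* For (a), cycle through the modes with time fractions $\alpha_\sigma$, using arcs in $\Omega$. As the period tends to zero, a subsequence converges locally uniformly. The limit solves the averaged equation because the fields are uniformly continuous on $\Omega$.

For (b), suppose $x_j=0$ on $\Omega$. Differentiating along arcs in $\Omega$ gives $x_{j+1}=\dots=x_k=0$. The block $x_{j-1}$ is constant along a one-mode solution in $\Omega$, and this solution tends to zero. So $x_{j-1}=0$ on $\Omega$. Induction gives $\Omega=\{0\}$, a contradiction. ∎

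**Theorem 3.** Let Assumption 1 hold and let all $H_{j,\sigma}$ be square. Suppose that, for some $2\le j\le k-1$, the vectors
$$H_{j,\sigma}^\top\psi,\qquad\sigma\in\Sigma,\quad\psi\in\bigcup_{\alpha\in\Delta}\Big(\operatorname{im}H_{j-1}(\alpha)^\top\cap\ker H_j(\alpha)^\top\Big),$$
span the space of $x_{j+1}$. Then no stabilizer has a trap. Consequently, every homogeneous stabilizer has $\chi>0$ and has nonconvergent solutions under every minimum dwell time.

*Proof.* Suppose $\Omega$ is a trap. Let $\psi=H_{j-1}(\alpha)^\top\varphi$ and $H_j(\alpha)^\top\psi=0$. Along the solution of Lemma 5(a) with this constant $\alpha$,
$$\frac d{dt}\varphi^\top x_{j-1}=\psi^\top x_j,\qquad\frac d{dt}\psi^\top x_j=0 .$$
Boundedness forces $\psi^\top x_j=0$ on $\Omega$. Differentiating in each mode gives $\psi^\top H_{j,\sigma}x_{j+1}=0$. Thus $x_{j+1}=0$ on $\Omega$, contrary to Lemma 5(b). Lemma 4 gives the remaining assertions. ∎

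For a single input, all blocks are scalar and (3) becomes
$$\dot x_j=a_{j,\sigma}x_{j+1}\quad(j<n),\qquad\dot x_n=v,\qquad a_{j,\sigma}\ne0. \tag{12}$$
Write $a_j=(a_{j,\sigma})_{\sigma\in\Sigma}$, and call $a_j$ *indefinite* if it has entries of both signs.

**Theorem 4.** Let Assumption 1 hold for a single-input plant with $n\ge2$. Exactly one of the following cases occurs.

1. **No $a_j$ is indefinite.** One homogeneous stabilizer tolerates every budget.
2. **The vectors $a_1,\dots,a_{n-1}$ are indefinite and proportional to each other.** For every $p<n/(n-1)$, some homogeneous stabilizer tolerates all budgets $b(t)=O(t^p)$. For $p>n/(n-1)$, none tolerates $b(t)=t^p$.
3. **Some $a_j$ is indefinite, and the vectors are not all proportional.** Each logarithmic budget is tolerated by some homogeneous stabilizer. Every homogeneous stabilizer has $\chi>0$, so none tolerates a budget with $b(t)/\ln t\to\infty$.

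*Proof.* **Case 1.** Apply Theorem 2 with $L_j=\operatorname{sign}a_{j,\sigma}$. Quadratic stabilizability of such chains is classical [18].

**Case 2, construction.** After rescaling the coordinates,
$$\dot x=\theta_\sigma Jx+e_nv,$$
where $J$ is the upper shift matrix and the nonzero numbers $\theta_\sigma$ take both signs. We make the drift periodic and then add damping of Jurdjevic–Quinn type [19]. The damping uses an $L^q$ norm with $q$ close to one. A related $L^1$ construction appears in the control of oscillators without switching [20].

*Step 1: a periodic drift.* We find $M=J+e_nK$, $X\succ0$ and $T\ge\max_\sigma|\theta_\sigma|$ such that
$$MX+XM^\top=0,\qquad\mathrm e^{TM}=I,\qquad G_{\mathbf d}X+XG_{\mathbf d}\succ0. \tag{13}$$
Put $X^0_{ij}=(-1)^{(i-j)/2}\varepsilon^{-(i+j)^2/4}$ if $i+j$ is even, and $X^0_{ij}=0$ otherwise. After normalization by the diagonal, the nonzero entries have modulus $\varepsilon^{(i-j)^2/4}$. Hence $X^0\succ0$ and $G_{\mathbf d}X^0+X^0G_{\mathbf d}\succ0$ for small $\varepsilon$.

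For $i,j<n$, the entry $X^0_{i+1,j}+X^0_{i,j+1}$ of $JX^0+X^0J^\top$ is zero. The last row and column can be cancelled by feedback, so some $M_0=J+e_nK^0$ satisfies $M_0X^0+X^0M_0^\top=0$. This companion matrix is similar to a skew-symmetric matrix, so its eigenvalues are imaginary and simple.

Move them slightly to rational multiples of $\mathrm i$, preserving conjugate symmetry. Let $M$ be the new companion matrix, $\Pi_l$ its spectral projectors, and $T$ a sufficiently large period. Set
$$X=\frac1T\int_0^T\mathrm e^{sM}X^0\mathrm e^{sM^\top}ds=\sum_l\Pi_lX^0\Pi_l^* .$$
The last expression tends to $X^0$ as $M\to M_0$. This proves (13).

*Step 2: the feedback.* Fix $q\in(1,2]$. For $\delta>0$, define a norm $W$ by
$$W(\psi)^q=(\psi^\top X\psi)^{q/2}+\delta\int_0^T|\psi^\top\mathrm e^{sM}e_n|^q\,ds,\qquad F=W^q/q .$$
The function $F$ is $C^1$ and strictly convex. Hence the dual norm of $W$ is $C^1$ off the origin. On its unit sphere $S$, its gradient $g$ satisfies $W(g(z))=1$ and $z=\nabla F(g(z))$. By (13), the dual norm is invariant under $\mathrm e^{sM}$, so
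$$g(z)^\top Mz=0,\qquad g(\mathrm e^{sM}z)=\mathrm e^{-sM^\top}g(z).$$
Also $g^\top G_{\mathbf d}z=(g^\top Xg)^{q/2-1}g^\top G_{\mathbf d}Xg+O(\delta)|g|^q$. Fix $\delta$ so small that (4) holds, and use (5) with
$$w_\sigma(z)=\theta_\sigma Kz-\lceil\eta\rfloor^{q-1},\qquad\eta=e_n^\top g(z).$$
Then (6) becomes
$$z'=\theta_\sigma Mz-e_n\lceil\eta\rfloor^{q-1}-\lambda G_{\mathbf d}z,\qquad\lambda=-\frac{|\eta|^q}{g^\top G_{\mathbf d}z}. \tag{14}$$
In particular, $V$ is nonincreasing under every signal.

*Step 3: dissipation on short arcs.* We prove that, on any arc of $s$-length $h\le1$,
$$D:=\int_0^h|\eta|^q\,ds\ge ch^\kappa,\qquad\kappa=1+(n-1)q. \tag{15}$$
Write $\theta=\theta_\sigma$ and $y_\psi(s)=\psi^\top\mathrm e^{-\theta sM}e_n$, and let $|\cdot|_q$ be the norm of $L^q(0,h)$. Uniformly in $h\in(0,1]$,
$$|y_\psi|_q^q\ge ch^\kappa|\psi|^q,\qquad\max_{[0,h]}|y_\psi|\le Ch^{-1/q}|y_\psi|_q. \tag{16}$$
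Indeed, $r\mapsto y_\psi(hr)$ solves a monic linear equation of order $n$ on $[0,1]$ whose coefficients are continuous in $h\in[0,1]$. Its $L^q$ norm, its maximum norm and the norm of its initial data $(h^ly_\psi^{(l)}(0))_{l<n}$ are therefore uniformly equivalent. Controllability of $(M,e_n)$ bounds the last norm below by $ch^{n-1}|\psi|$.

Put $\zeta(s)=\mathrm e^{-\theta sM}z(s)\in S$ and $\pi(s)=g(\zeta(s))$. Then $\eta(s)=y_{\pi(s)}(s)$. Fix $s\in[0,h]$ and write
$$y_0=y_{\pi(0)},\qquad y_1=y_{\pi(s)},\qquad P=(\pi(s)-\pi(0))^\top(\zeta(s)-\zeta(0)).$$
By (14), $\zeta'=-\mathrm e^{-\theta sM}(e_n\lceil\eta\rfloor^{q-1}+\lambda G_{\mathbf d}z)$. Since $\pi$ is bounded, Hölder's inequality gives
$$P\le|y_1-y_0|_q\,D^{1-1/q}+CD .$$

For a lower bound, substitute $\zeta=\nabla F(\pi)$. The first term of $F$ is convex, so its contribution to $P$ is nonnegative. The second contributes the integral of a nonnegative periodic function, which we restrict to the interval between $0$ and $-\theta h$. Thus
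$$P\ge\delta|\theta|\int_0^h\big(\lceil y_1\rfloor^{q-1}-\lceil y_0\rfloor^{q-1}\big)(y_1-y_0)\ge\frac{c\,|y_1-y_0|_q^2}{(|y_0|_q+|y_1|_q)^{2-q}} .$$
The last step uses Hölder's inequality and the pointwise lower bound $(q-1)|y_1-y_0|^2(|y_0|+|y_1|)^{q-2}$ for the integrand.

Set $\varrho=|y_1-y_0|_q/|y_0|_q$ and $\epsilon=D/|y_0|_q^q$. The two bounds on $P$ give
$$\varrho^2(2+\varrho)^{q-2}\le C\big(\varrho\,\epsilon^{1-1/q}+\epsilon\big).$$
The function $\varrho(2+\varrho)^{q-2}$ is increasing. Hence for each $\varrho_0>0$ there is $\epsilon_0>0$, independent of the arc and of $s$, such that $\epsilon\le\epsilon_0$ implies $\varrho\le\varrho_0$.

If $\epsilon\le\epsilon_0$, then (16) gives $|\eta(s)-y_0(s)|\le C\varrho_0h^{-1/q}|y_0|_q$ for all $s\in[0,h]$. Choosing $C\varrho_0\le1/2$ yields $|\eta|_q\ge|y_0|_q/2$. Therefore $\epsilon\ge\min\{\epsilon_0,2^{-q}\}$ on every arc, and (15) follows from (16).

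*Step 4: summation.* Let $x\neq0$ on $[0,t]$ and put $Z=V^{-\mu}$. Then $Z$ is monotone and $dt=Z\,ds$. Write $\bar Z=\max\{Z(0),Z(t)\}$.

An arc of duration $\tau$ has $s$-length $\ell\ge\tau/\bar Z$. Cut it into equal pieces of $s$-length $h$, with $\frac12\min\{1,\ell\}\le h\le1$. Since $\lambda$ is bounded, $Z$ varies by a bounded factor on each piece. By (15), its change on the piece is at least $ch^{\kappa-1}$ times the duration of the piece. Its change on the arc is thus at least $c\tau\min\{1,\tau/\bar Z\}^{\kappa-1}$.

Let $m=N_\sigma(t)+1$. Arcs lasting at least $t/(2m)$ fill at least half of $[0,t]$. Summing over them gives $\bar Z\ge ct\min\{1,t/(m\bar Z)\}^{\kappa-1}$, and hence
$$\bar Z\ge\frac{c\,t}{(N_\sigma(t)+1)^{1-1/\kappa}}. \tag{17}$$
Under a budget $O(t^p)$ with $p<1+\frac1{(n-1)q}$, the right side tends to infinity uniformly. For $\mu<0$ we have $\bar Z=V(x(0))^{|\mu|}$, so (17) bounds the settling time. For $\mu>0$ we have $\bar Z=V(x(t))^{-\mu}$, so $R_b(t)\to0$. Constant signals show that the feedback is a stabilizer. Taking $q$ close to one covers every $p<n/(n-1)$.

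**Case 2, optimality.** Let $p>n/(n-1)$ and fix a homogeneous stabilizer. It suffices to find a nonconvergent solution with $N_\sigma(t)\le Ct^p$, since scaling removes the constant. If there is no trap, Lemma 4 provides one.

Otherwise, start in a trap at a point with $x_1\ne0$, which exists by Lemma 5(b). Use only arcs in the trap, so that $v$ is bounded independently of the signal. With $\Theta(t)=\int_0^t\theta_{\sigma(r)}dr$,
$$\frac d{dt}\big(e_1^\top\mathrm e^{-\Theta J}x\big)=\frac{(-\Theta)^{n-1}}{(n-1)!}\,v .$$
Use consecutive cycles of durations $h_l=\varepsilon l^{-(1-1/p)}$. Each cycle has two arcs, with opposite signs of $\theta_\sigma$, and returns $\Theta$ to zero. At the end of any cycle,
$$|x_1-x_1(0)|\le C\sum_lh_l^n\le C\varepsilon^n,$$
because $n(1-1/p)>1$. For small $\varepsilon$, the solution does not tend to zero. The $l$-th cycle ends no earlier than $\varepsilon l^{1/p}$, and $N_\sigma$ vanishes near zero. Hence $N_\sigma(t)\le Ct^p$, with $C$ depending on $\varepsilon$.

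**Case 3.** By Theorems 1 and 2 and Lemma 4, it suffices to show that no stabilizer has a trap. Suppose $\Omega$ is one, and let $j$ be the largest index for which $a_j$ is indefinite.

*(i) The vectors $a_1,\dots,a_j$ are not all proportional.* Then, for some $l\ge2$, the vector $a_l$ is indefinite and $a_{l-1}$ is not proportional to it. The hyperplane $a_l^\perp$ contains a vector with positive entries, so such vectors span it. Hence some $\alpha\in\Delta$ has $a_l(\alpha)=0\ne a_{l-1}(\alpha)$. Theorem 3 excludes a trap.

In the remaining cases $a_1,\dots,a_j$ are proportional, so $j\le n-2$.

*(ii) $2\le j\le n-2$.* Rescale $x_{j-1}$ so that $a_{j-1}=a_j$. Maximize $\Phi=x_j^2+\varepsilon x_{j-1}^2$ over $\Omega$. By Lemma 5(b), a maximizer has $x_j\ne0$ if $\varepsilon>0$ is small. At that point,
$$\dot\Phi=2a_{j,\sigma}x_j(x_{j+1}+\varepsilon x_{j-1})\le0$$
in every mode. Since $a_j$ is indefinite, $x_{j+1}+\varepsilon x_{j-1}=0$. Therefore $\dot\Phi=0$ and
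$$\ddot\Phi=2a_{j,\sigma}a_{j+1,\sigma}x_jx_{j+2}+2\varepsilon a_{j,\sigma}^2x_j^2 .$$
The products $a_{j,\sigma}a_{j+1,\sigma}$ take both signs, so $\ddot\Phi>0$ in some mode. This contradicts maximality.

*(iii) $j=1$ and $n\ge3$.* Change the signs of the coordinates so that $a_{l,\sigma}>0$ for $l\ge2$. Let $x^*$ maximize $|x_1|$ over $\Omega$. Replacing $x$ by $-x$ if necessary, assume $x_1^*>0$.

If $l\ge2$ were the first index with $x_l^*\ne0$, then in mode $\sigma$
$$x_1(t)-x_1^*=a_{1,\sigma}\cdots a_{l-1,\sigma}\,x_l^*\,\frac{t^{l-1}}{(l-1)!}+o(t^{l-1}),$$
which is positive for some $\sigma$ and small $t$. Hence $x^*=x_1^*e_1$. Put $\bar v_\sigma=v_\sigma(x^*)$. These numbers are nonzero, since $x^*$ is not an equilibrium of any mode.

Given a piecewise constant $\alpha(\cdot)$, take the solution in $\Omega$ from $x^*$ that Lemma 5(a) provides for $\alpha(t/\varepsilon)$. As $\varepsilon\to0$, continuity of $v_\sigma$ shows that the functions $\varepsilon^{-(n-l+1)}(x_l(\varepsilon s)-x_l^*)$ converge to the solution of
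$$y_l'=a_l(\alpha)y_{l+1}\quad(l<n),\qquad y_n'=\bar v(\alpha),\qquad y(0)=0 .$$
By maximality, $y_1\le0$ for every choice of $\alpha(\cdot)$. Constant modes give $a_{1,\sigma}\bar v_\sigma<0$. Thus the $\bar v_\sigma$ take both signs, and $\bar v(\bar\alpha)=0$ for some $\bar\alpha\in\Delta$. Choose $\varsigma\in\{\pm1\}$ with $\varsigma a_1(\bar\alpha)\ge0$, and apply three phases.

- Use a mode with $\varsigma\bar v_\sigma>0$ for unit time. Afterwards $\varsigma y_l>0$ for all $l\ge2$.
- Use $\bar\alpha$ for a time $L$. Then $y_n$ is constant and $y_1$ does not decrease. Since $n\ge3$, at the end $\varsigma y_2\ge cL$.
- Use a mode with $\varsigma a_{1,\sigma}>0$ for a time, independent of $L$, during which $y_n$ keeps its sign. The quantities $\varsigma y_l$ with $2\le l<n$ do not decrease, so $y_1$ gains at least $cL$.

For large $L$ we obtain $y_1>0$, a contradiction. This completes the proof. ∎

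**Corollary 1.** For the plants of Theorem 4, the following are equivalent.

(a) Case 1 or Case 2 holds.

(b) For some homogeneous stabilizer and some minimum dwell time, all solutions tend to zero.

(c) For some stabilizer, not necessarily homogeneous, all solutions tend to zero under every minimum dwell time.

(d) Some homogeneous stabilizer tolerates every linear budget.

*Proof.* Theorem 4 shows that (a) implies (d), and (d) implies (b) and (c). The proof of Case 3 excludes traps without using homogeneity. In that case Lemma 4 rules out both (b) and (c). ∎

**Remark 1.** For $q=2$, the feedback of Case 2 has the form used in [1], and (17) covers $p<(2n-1)/(2n-2)$. This already includes every average dwell time.

**Remark 2.** In Cases 2 and 3, the inequalities (8) have no solution with a common $X$, although every mode is controllable. Their common feasibility, assumed in [1, Theorem 6], therefore does not follow from controllability.

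## V. Examples

Consider (12) with $n=3$ and two modes, where $(a_{1,1},a_{2,1})=(1,1)$. For every nonzero $\mu\in(-1,1/2)$, Theorem 4 gives the following limits for homogeneous stabilizers.

| $(a_{1,2},a_{2,2})$ | Achievable budget | Global convergence under dwell time |
|---|---|---|
| $(2,1)$ | unlimited | achievable |
| $(-1,-1)$ | $t^p$ for $p<3/2$, but not for $p>3/2$ | achievable |
| $(-1,-2)$, $(1,-1)$ or $(-1,1)$ | logarithmic only | impossible |

For a MIMO example, take $x_1,x_2,x_3\in\mathbb R^2$ and
$$\dot x_1=x_2,\qquad\dot x_2=H_\sigma x_3,\qquad\dot x_3=u,$$
where the $H_\sigma$ are the rotations by $0$, $2\pi/3$ and $4\pi/3$. Assumption 1 holds with $G_0=\operatorname{diag}(-2I,-I,0)$. The rotations average to zero, so Theorem 3 applies with $j=2$. Every logarithmic budget is achievable by Theorem 2, yet every homogeneous stabilizer has nonconvergent solutions with arbitrarily large dwell time.

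## VI. Conclusions

For continuous stable modes with a common dilation and degree $\mu\ne0$, the condition $\nu|\mu|\chi<1$ was shown to be the exact threshold for logarithmic switching budgets. Every such budget is achievable for homogenizable MIMO plants with controllable modes. For single-input plants of this class, the coefficients determine whether the best rate is unlimited, polynomial with critical exponent $n/(n-1)$, or logarithmic.

The results concern undisturbed plants and continuous static feedback. The endpoint $p=n/(n-1)$ and a complete MIMO classification are not settled here.
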